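\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ReLU}{\texttt{ReLU}}
\newcommand{\SGM}{\texttt{SGM}}
\newcommand{\Step}{\texttt{Step}}
\newcommand{\Emp}{\widehat{\mathcal{L}}}
\newcommand{\Pop}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Assumption}[theorem]{Assumption}

\title{A Short Proof of Self-Regularity and Generalization\\ for Two-Layer Neural Networks\\ with Non-Negative Output Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-layer neural networks of arbitrary width with non-negative output weights and sigmoid, rectified linear unit (ReLU), or binary step activation. Gamarnik, K{\i}z{\i}lda\u{g}, and Zadik proved that every such network with a small training error on polynomially many samples has output weights of bounded $\ell_1$ norm (outer norm), and therefore generalizes. Their proof uses a covering argument for each activation, followed by the theory of the fat-shattering dimension. We give a short, self-contained proof of both conclusions. It rests on one observation: \emph{once the square in the loss is expanded, each term involves at most two neurons, and so is controlled by intersections of two halfspaces.} The proof also gives more. It (a) needs only $O(d)$ samples in dimension $d$, where the earlier generalization guarantee for ReLU networks needed order $d^6\log^3 d$; (b) allows unbounded internal weights in sigmoid networks; and (c) requires neither a separate assumption on the norm of the input nor an upper bound on the sample size.
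\end{abstract}

\tableofcontents

\section{Introduction}
Neural networks with far more parameters than training samples often predict well. A classical explanation, due to Bartlett~\cite{Bar98}, is that generalization depends on how large the weights are rather than on how many there are. To use this explanation before training, one needs a reason for the learned weights to be small.

Gamarnik, K{\i}z{\i}lda\u{g}, and Zadik~\cite{GKZ} found such a reason for two-layer networks with non-negative output weights. Under mild assumptions on the data, a small training error alone forces a bounded outer norm, whatever the width and the training algorithm~\cite[Theorems~2.1, 2.3, 2.4]{GKZ}. They deduced that all such networks generalize~\cite[Theorem~3.1]{GKZ}. A related effect of sign constraints in linear regression was studied by Slawski and Hein~\cite{SH13} and Meinshausen~\cite{Mei13}.

The proof in~\cite{GKZ}, which is the only one we know of, has two stages. The outer norm bounds come from three $\epsilon$-net arguments. Generalization then comes from a chain of imported results: Haussler's uniform convergence theorem~\cite{Hau92}, a comparison of covering numbers for loss classes~\cite{BLW96}, a bound on covering numbers by the fat-shattering dimension~\cite{ABCH97,BLW96}, and a bound on the fat-shattering dimension of networks~\cite{Bar98}. A standard alternative for the second stage would be Rademacher complexity~\cite{BM02,Bach17}. That route uses the contraction principle and a concentration inequality for suprema, on top of symmetrization, a count of halfspaces for step units, and a truncation for ReLU units.

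In this paper we obtain both stages from one random variable $D$, the largest difference between the empirical and the true measure of an intersection of two halfspaces. Symmetrization and counting show that $D$ is small. A bounded monotone neuron is a mixture of indicators of halfspaces, so $D$ controls the sample mean of every neuron and of every product of two neurons. Single neurons give the outer norm bound. Products give generalization, by expanding the square in the loss. We never estimate the complexity of a class of networks. For generalization of ReLU networks, one more application of Jensen's inequality handles the unbounded part of the activation. Everything is proved in Section~\ref{sec:pfs}, and no result of learning theory is assumed.

The ingredients have precedents. From~\cite{GKZ} we keep the elementary inequality~\eqref{eq:key} and the idea of saturating the ReLU. Lemma~\ref{lem:D} is a case of the Vapnik--Chervonenkis inequality~\cite{VC71}, proved by the usual exponential moment method (see~\cite{DL01}) and Schl\"afli's count of regions (see~\cite{Cov65}). Passing from functions to their level sets is the classical device behind VC-major classes (see~\cite{Pan02}), and lower bounds obtained through halfspaces appear in the small-ball method~\cite{KM15}. The closest precedent we know for Lemma~\ref{lem:prod} is the work of Glasgow and Bruna~\cite[Lemma~15]{GB26}, who use intersections of two halfspaces in a mean-field analysis of shallow networks. The averaging over balls in Lemma~\ref{lem:tail} is an entropy-free form of the smoothing used by Zhivotovskiy~\cite[Section~2.1]{Zhi21}, following Catoni. Our contribution is to reduce the theorems of~\cite{GKZ} to these elementary steps, with the stronger bounds that result.

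\subsection*{Preliminaries}
\paragraph{Notation.} The data $Z_i=(X_i,Y_i)\in\R^d\times\R$, $1\le i\le N$, are i.i.d.\ copies of $Z=(X,Y)$. For a function $g$ of $z=(x,y)$ we write
\[
Pg\triangleq\E[g(Z)],\qquad P_Ng\triangleq\frac1N\sum_{1\le i\le N}g(Z_i),
\]
and we identify sets with their indicators. We put $u_+=\max\{u,0\}$. The activation $\sigma$ is one of $\SGM(u)=1/(1+e^{-u})$, $\ReLU(u)=u_+$, and $\Step(u)=\ind\{u\ge0\}$.

\paragraph{Setup.} A two-layer network of width $\overline m$, and its training error, are
\[
f(x)=\sum_{1\le j\le\overline m}a_j\sigma(w_j^Tx),\qquad \Emp(f)\triangleq P_N(y-f)^2 .
\]
Its \emph{outer norm} is $\|a\|_1$. For the sigmoid, we call every $w\in\R^d$ \emph{admissible}. For the ReLU and the step, which are homogeneous, the admissible $w$ are the unit vectors, as in~\cite{GKZ}. A network is admissible if $a_j\ge0$ and $w_j$ is admissible for all $j$. Its width is arbitrary.

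\paragraph{Distributional assumption.} The following is in force throughout.
\begin{Assumption}\label{as:X}
The input satisfies the condition corresponding to the activation.
\begin{itemize}
\item {\bf (Sigmoid)} For every $w$, the variables $w^TX$ and $-w^TX$ have the same law. We set $\mu=1/2$.
\item {\bf (ReLU)} There are $\mu,s>0$ and $K\ge1$ such that $\E[(w^TX)_+]\ge\mu$ and $\E[e^{sw^TX}]\le K$ for all unit $w$.
\item {\bf (Step)} There is $\mu>0$ such that $\Pb(w^TX\ge0)\ge\mu$ for all unit $w$.
\end{itemize}
\end{Assumption}
Since $\SGM(u)+\SGM(-u)=1$, in all three cases
\begin{equation}\label{eq:mu}
\E[\sigma(w^TX)]\ge\mu\quad\text{for every admissible }w.
\end{equation}
The hypotheses of~\cite{GKZ} imply Assumption~\ref{as:X}. For the ReLU, $\mu$ is their $\mu^*$.\footnote{Their lower bound is written for $w$ in the unit ball. It has to be read for unit vectors, since it fails at $w=0$.} For the step they require $\Pb(w^TX\ge\eta)\ge\eta$, and we take $\mu=\eta$. They also assume $\Pb(\|X\|_2^2>Cd)\le e^{-\Theta(d)}$ and that $N$ is at most exponential in $d$. Our theorems need neither condition, and $C$ appears only in comparisons with~\cite{GKZ}.

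\paragraph{Accuracy parameter.} Our bounds depend on a free parameter $t\in(0,1)$ through
\[
p(t)\triangleq\Bigl(\frac4t\Bigr)^{13d}e^{-Nt^2/4},\qquad
\beta(t)\triangleq\begin{cases}1&\text{(sigmoid, step)},\\ \bigl(3+2\ln(K/t)\bigr)/s&\text{(ReLU)}.\end{cases}
\]
Both $t\beta(t)$ and $t\beta(t)^2$ tend to zero with $t$. With $\theta=\ln2/(13\ln(4/t))\in(0,1)$, we have
\begin{equation}\label{eq:kappa}
\min\{1,p(t)\}\le p(t)^\theta=2^de^{-\kappa N},\qquad\text{where }\kappa=\theta t^2/4\text{ depends only on }t.
\end{equation}

\paragraph{Paper organization.} Section~\ref{sec:outer} states the outer norm bounds and Section~\ref{sec:gen} the generalization guarantees. Each also checks that the corresponding statements of~\cite{GKZ} follow. Section~\ref{sec:conc} raises two questions, and Section~\ref{sec:pfs} contains the proofs.

\section{Outer Norm Bounds}\label{sec:outer}
\subsection{Self-Regularity for the Three Activations}
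Our first result treats the three architectures together.
\begin{theorem}\label{thm:outer}
Let $t\in(0,1)$ satisfy $t\beta(t)\le\mu/2$. With probability at least $1-p(t)$, every admissible network satisfies
\[
\|a\|_1\le\frac2\mu\Bigl(\Emp(f)^{1/2}+P_N|y|\Bigr).
\]
\end{theorem}
\begin{coro}\label{cor:outer}
Let $\delta,M>0$ and $\E|Y|\le M$. There is $\kappa>0$, depending only on the constants in Assumption~\ref{as:X}, such that with probability at least $1-2^de^{-\kappa N}-o_N(1)$, every admissible network with $\Emp(f)\le\delta^2$ satisfies
\[
\|a\|_1\le 2(\delta+2M)/\mu .
\]
\end{coro}
Theorem~\ref{thm:outer} is proved in Section~\ref{sec:pf-outer}. The corollary follows from~\eqref{eq:kappa}, with $o_N(1)=\Pb(P_N|y|>2M)$. This is the same term as in~\cite{GKZ}. It tends to zero by the law of large numbers, and it vanishes if $|Y|\le M$ almost surely.

\subsection{The Sigmoid, ReLU, and Step Networks}\label{sec:compare-outer}
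Theorems~2.1, 2.3, and 2.4 of~\cite{GKZ} bound the outer norm outside an event of probability $b^de^{-\Theta(N)}+Ne^{-\Theta(d)}+o_N(1)$, with the values below. Here $R$ is an upper bound that they impose on the norms $\|w_j\|_2$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
 & $b$ & bound in~\cite{GKZ} & Corollary~\ref{cor:outer}\\ \hline
Sigmoid & $3R\sqrt{Cd}$ & $3(1+e)(\delta+2M)$ & $4(\delta+2M)$\\
ReLU & $12\sqrt{Cd}/\mu^*$ & $4(\delta+2M)/\mu^*$ & $2(\delta+2M)/\mu^*$\\
Step & $6\sqrt{Cd}/\eta$ & $2(\delta+2M)/\eta$ & $2(\delta+2M)/\eta$
\end{tabular}
\end{center}
Corollary~\ref{cor:outer} gives these statements whenever $b\ge2$. Since $\mu^*\le K/s$ and $\eta\le1$, this holds for all large $d$, except possibly for sigmoid networks with $R\sqrt{Cd}<1$. That case is immediate. Outside an event of probability $Ne^{-\Theta(d)}$, every neuron is then at least $1/(1+e)>1/4$ at every sample, and~\eqref{eq:key} below gives the same bound $4(\delta+2M)$.

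\section{Generalization Guarantees via Outer Norm Bounds}\label{sec:gen}
\subsection{The Learning Setting}
The generalization error of a network is $\Pop(f)\triangleq P(y-f)^2$, its mean squared error on a fresh sample. We want to bound it simultaneously for all admissible networks with a small training error. As in~\cite{GKZ}, the labels in this section satisfy $|Y|\le M$ almost surely.

\subsection{The Generalization Guarantees}
\begin{theorem}\label{thm:gen}
Let $|Y|\le M$ almost surely and $t\in(0,1)$. With probability at least $1-p(t)$, every admissible network satisfies
\begin{equation}\label{eq:gap}
\Pop(f)\le\Emp(f)+t\bigl(2M+\beta(t)\|a\|_1\bigr)^2 .
\end{equation}
If $t\beta(t)\le\mu/2$ and $\delta>0$, then on the same event every admissible network with $\Emp(f)\le\delta^2$ satisfies
\begin{equation}\label{eq:risk}
\Pop(f)\le\delta^2+4t\Bigl(M+\frac{\beta(t)(\delta+M)}{\mu}\Bigr)^2 .
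\end{equation}
\end{theorem}
Theorem~\ref{thm:gen} is proved in Section~\ref{sec:pf-gen}. Taking $t$ small enough and applying~\eqref{eq:kappa} gives the following.
\begin{coro}\label{cor:gen}
Let $\alpha,\delta>0$ and $|Y|\le M$ almost surely. There is $\kappa>0$, depending only on $\alpha,\delta,M$ and the constants in Assumption~\ref{as:X}, such that with probability at least $1-2^de^{-\kappa N}$, every admissible network with $\Emp(f)\le\delta^2$ satisfies $\Pop(f)\le\delta^2+\alpha$.
\end{coro}

\subsection{Sample Complexity Analysis}
We have $p(t)\le e^{-Nt^2/8}$ as soon as $N\ge104\,d\,t^{-2}\ln(4/t)$. For fixed parameters, $N=O(d)$ samples therefore suffice for all of our results. The generalization guarantees of~\cite{GKZ} use order $d\ln^2d$ samples for step networks, at least as many for sigmoid networks (depending on $R$), and order $d^6\ln^3d$ for ReLU networks.

\paragraph{Order $d$ is necessary.} If $X$ is standard Gaussian and $N\le d$, the inputs are almost surely linearly independent, so some unit $w$ has $w^TX_i<0$ for all $i$. Adding a ReLU or step neuron in this direction leaves the training error unchanged. Increasing its output weight makes both $\|a\|_1$ and $\Pop(f)$ arbitrarily large. For the sigmoid, a large multiple of $w$ does the same, with an arbitrarily small change in the training error.

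\paragraph{Recovering the earlier statement.} Theorem~3.1 of~\cite{GKZ} has the conclusion of Corollary~\ref{cor:gen}, with an extra error $e^{-\Theta(d)}$ for the ReLU and under side conditions on $N$ and $\alpha$. Its failure probability is
\begin{equation}\label{eq:old}
\zeta+b^de^{-\Theta(N)}+Ne^{-\Theta(d)}
\end{equation}
for an explicit $\zeta>0$. For fixed parameters it follows at once from Corollary~\ref{cor:gen}, using only the middle term.

That theorem also lets $\mu^*$ vary with $d$. We check that nothing is lost when $\mu,\alpha,\delta,M$ all vary. This is only a comparison of formulas, and the proofs do not use it. Let $A$ be the bound of~\cite{GKZ} in the table, multiplied by $\sqrt{Cd}$ for the ReLU. Suppose $A\ge1$, which is a hypothesis of the fat-shattering bound used there~\cite[Theorem~5.2]{GKZ}. By Section~\ref{sec:compare-outer}, the last two terms of~\eqref{eq:old} pay for the bound $\|a\|_1\le2(\delta+2M)/\mu$. For $d$ large in terms of $C,s,K$ only, we then have
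\[
2M\le A,\qquad Pf^2\le A^2,\qquad \beta(t)\|a\|_1\le At^{-1/6}\quad\text{for all }t\in(0,1).
\]
For the ReLU these use $\mu\le K/s$, $\E[(w^TX)_+^2]\le2K/s^2$, and the boundedness of $t^{1/6}\beta(t)$.

Put $\rho=\alpha/(4A^2)$. If $\rho\ge1$, then $\Pop(f)\le(M+A)^2\le\alpha$. Otherwise take $t=\rho^{3/2}$, so that the last term of~\eqref{eq:gap} is at most $4A^2t^{2/3}=\alpha$. The definition of $\zeta$ reads
\[
\ln\zeta=\frac{2^{23}cA^8d}{\alpha^2}\,\log_2\Bigl(\frac{2^{11}A^4}{\alpha}\Bigr)\ln^2\Bigl(\frac{4608NA^3}{\alpha}\Bigr)-\frac{\alpha^2N}{256A^2},
\]
where $c$ is an unspecified absolute constant from an upper bound, which we may take to be at least $1$. Both logarithms exceed $1$. Thus~\eqref{eq:old} is below $1$ only if $N\ge2^{23}d/\rho^4$. In that case $p(t)\le\exp\bigl((20-2^{21})d/\rho\bigr)\le e^{-d}$, which the last term of~\eqref{eq:old} absorbs.

\section{Conclusion and Future Directions}\label{sec:conc}
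Self-regularity and generalization of networks with non-negative output weights both reduce to estimates for one or two neurons at a time. This reduction removes the need for nets and for the fat-shattering dimension, and it gives the optimal dependence of the sample size on $d$.

We leave two questions. First, our bounds use $O(d\alpha^{-2}\ln(1/\alpha))$ samples for sigmoid and step networks as $\alpha\to0$, and $O(d\alpha^{-2}\ln^5(1/\alpha))$ for ReLU networks. We have not tried to remove the logarithms; can this be done by an equally short argument? Second, in a deeper network the level sets of a neuron are no longer halfspaces. Which natural conditions on the inner layers would provide a substitute for them, and for~\eqref{eq:mu}?

\section{Proofs}\label{sec:pfs}
\subsection{Intersections of Two Halfspaces}
\begin{definition}
A \emph{halfspace} is a set $\{z\in\R^{d+1}:v^Tz>u\}$ or $\{z\in\R^{d+1}:v^Tz\ge u\}$, where $v=0$ is allowed. A \emph{wedge} is an intersection of two halfspaces. Set\footnote{The indicator of any halfspace is a pointwise limit of indicators of halfspaces with rational coefficients. The supremum may therefore be taken over a countable family, and $D$ is measurable.}
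\[
D\triangleq\sup_{V\text{ a wedge}}|P_NV-PV| .
\]
\end{definition}

\begin{lemma}\label{lem:D}
For any distribution of $Z$ and any $t\in(0,1)$,
\[
\Pb(D>t)\le2(4/t)^{4d+8}e^{-Nt^2/4}.
\]
\end{lemma}
\begin{proof}
We first count the subsets that wedges cut from $2N$ points $z_i$. Let $k=d+2$. A small shift of $u$ moves the boundary of a halfspace off the points without changing the subset it cuts. That subset is then determined by the region containing $(v,u)$ in the arrangement of the hyperplanes $\{(v,u):v^Tz_i=u\}$ in $\R^k$. The maximal number $r(n,k)$ of regions formed by $n$ hyperplanes in $\R^k$ satisfies $r(n,k)\le r(n-1,k)+r(n-1,k-1)$, because the last hyperplane adds one region for each piece into which the others cut it. By induction, for $0<q\le1$,
\[
r(2N,k)\le\sum_{0\le j\le k}\binom{2N}{j}\le q^{-k}(1+q)^{2N}.
\]
Take $q=t^2/16$ and square. Wedges cut at most $S\triangleq(4/t)^{4k}e^{Nt^2/4}$ subsets.

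Now let $Z_1',\dots,Z_N'$ be an independent copy of the sample, and let $\varepsilon_i$ be independent uniform signs. By Jensen's inequality and the symmetry of $\ind_V(Z_i)-\ind_V(Z_i')$ under exchanging $Z_i$ and $Z_i'$,
\[
\E\, e^{tND}\le\E\sup_V\exp\Bigl(t\Bigl|\sum_{1\le i\le N}\varepsilon_i\bigl(\ind_V(Z_i)-\ind_V(Z_i')\bigr)\Bigr|\Bigr)\le2S(\cosh t)^N\le2Se^{Nt^2/2}.
\]
In the second step we conditioned on both samples, bounded the supremum by a sum of at most $S$ terms, and used $e^{|u|}\le e^u+e^{-u}$. Markov's inequality gives $\Pb(D>t)\le2Se^{-Nt^2/2}$.
\end{proof}

A \emph{ramp of height $H$} is a function $z\mapsto\phi(v^Tz)$ with $\phi:\R\to[0,H]$ non-decreasing. In particular, the constant $1$ is a ramp of height $1$.

\begin{lemma}\label{lem:prod}
If $g,g'$ are ramps of heights $H,H'$, then $|(P-P_N)(gg')|\le HH'D$.
\end{lemma}
\begin{proof}
We have $gg'=\int_0^H\int_0^{H'}\ind\{g>u,\ g'>u'\}\,du'\,du$, and each set in the integrand is a wedge. Apply $P-P_N$ under the integral.
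\end{proof}

\subsection{Proof of Theorem~\ref{thm:outer}}\label{sec:pf-outer}
Fix $t\in(0,1)$. Let $B=1$ for the sigmoid and the step, and $B=(2/s)\ln(K/t)$ for the ReLU. Split each admissible neuron as
\[
\sigma(w^Tx)=g_w(x)+h_w(x),\qquad g_w(x)\triangleq\min\{\sigma(w^Tx),B\}.
\]
Then $g_w$ is a ramp of height $B$. For the sigmoid and the step, $h_w=0$ and $\beta(t)=B$. For the ReLU, $h_w(x)=(w^Tx-B)_+$ and $\beta(t)=B+3/s$. In that case Markov's inequality gives $\Pb(h_w(X)>u)\le Ke^{-s(B+u)}\le te^{-su}$ for $u\ge0$, so
\begin{equation}\label{eq:h}
Ph_w\le t/s,\qquad Ph_w^2\le2t/s^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
By Lemma~\ref{lem:D}, we have $D\le t$ with probability at least $1-p(t)$. On this event, Lemma~\ref{lem:prod} with $g'=1$, together with~\eqref{eq:mu} and~\eqref{eq:h}, shows that every admissible $w$ satisfies
\[
P_N\sigma(w^Tx)\ge P_Ng_w\ge Pg_w-Bt\ge\mu-Ph_w-Bt\ge\mu-t\beta(t)\ge\mu/2 .
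\]
Since $a_j\ge0$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:key}
\|a\|_1\cdot\min_jP_N\sigma(w_j^Tx)\le P_Nf\le\Emp(f)^{1/2}+P_N|y| .
\end{equation}
The two displays prove the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{sec:pf-gen}
For ReLU networks only, we need an empirical counterpart of~\eqref{eq:h}.
\begin{lemma}\label{lem:tail}
For the ReLU, with probability at least $1-2^de^{-Nt}$, we have $P_Nh_w\le4t/s$ for all unit $w$.
\end{lemma}
\begin{proof}
The function $\Phi(v)\triangleq\exp\bigl(\frac s2\sum_{i}(v^TX_i-B)_+\bigr)$ is positive and convex on $\R^d$. By Jensen's inequality, its value at a unit vector $w$ is at most its average over the ball of radius $1$ around $w$. This is at most $2^d$ times its average over the larger ball $\{\|v\|_2\le2\}$. For $v$ in the larger ball, convexity and Assumption~\ref{as:X} give $\E[e^{sv^TX/2}]\le K$, so
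\[
\E\,\Phi(v)\le\bigl(1+Ke^{-sB/2}\bigr)^N=(1+t)^N\le e^{Nt}.
\]
Hence $\E\sup_{\|w\|_2=1}\Phi(w)\le2^de^{Nt}$. Apply Markov's inequality at the level $e^{2Nt}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
We work on the event that $D\le t$, that $|Y_i|\le M$ for all $i$, and, for the ReLU, that the conclusion of Lemma~\ref{lem:tail} holds. Its complement has probability at most
\[
2(4/t)^{4d+8}e^{-Nt^2/4}+2^de^{-Nt}\le3(4/t)^{12d}e^{-Nt^2/4}\le p(t).
\]
Take an admissible network, put $\nu=\|a\|_1$, and write $f=g+h$ with $g=\sum_ja_jg_{w_j}$ and $h=\sum_ja_jh_{w_j}$. For $|y|\le M$,
\[
y-g=\min\{y_+,M\}-\min\{(-y)_+,M\}-\sum_{1\le j\le\overline m}a_jg_{w_j}
\]
is a signed sum of ramps whose heights add up to $2M+B\nu$. Expand its square and apply Lemma~\ref{lem:prod} to each term:
\begin{equation}\label{eq:square}
\bigl|(P-P_N)(y-g)^2\bigr|\le t(2M+B\nu)^2 .
\end{equation}
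For sigmoid and step networks $f=g$, and~\eqref{eq:gap} is proved.

For ReLU networks, $(y-f)^2=(y-g)^2+(2gh+h^2)-2yh$, where $0\le g\le B\nu$ and $h\ge0$. By~\eqref{eq:h}, Minkowski's inequality, and Lemma~\ref{lem:tail},
\[
Ph\le\nu t/s,\qquad Ph^2\le2\nu^2t/s^2,\qquad P_Nh\le4\nu t/s .
\]
Using~\eqref{eq:square} and $P_N(2gh+h^2)\ge0$, we obtain
\begin{align*}
\Pop(f)-\Emp(f)&\le t(2M+B\nu)^2+P(2gh+h^2)+2M(Ph+P_Nh)\\
&\le t\Bigl((2M+B\nu)^2+\frac{2B\nu^2}{s}+\frac{2\nu^2}{s^2}+\frac{10M\nu}{s}\Bigr)\le t\Bigl(2M+B\nu+\frac{3\nu}{s}\Bigr)^2,
\end{align*}
which is~\eqref{eq:gap}.

Finally, the proof of Theorem~\ref{thm:outer} used only the event $D\le t$. So if $t\beta(t)\le\mu/2$ and $\Emp(f)\le\delta^2$, then $\nu\le2(\delta+M)/\mu$. Substituting this in~\eqref{eq:gap} gives~\eqref{eq:risk}.
\end{proof}

\end{document}
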